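# A Short Proof That Learning While Crawling Converges to the Optimal Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

A service that keeps copies of changing online sources must divide its bandwidth among them before it knows how fast they change. Kolobov, Peres, Lu and Horvitz (2019) showed that their algorithm LambdaLearnAndCrawl converges to the optimal policy for a harmonic staleness penalty under mixed change observability. We give a simpler, self-contained proof of this theorem and of the cost formulas and optimization guarantees it rests on. The proof uses no special functions, no Karush–Kuhn–Tucker (KKT) conditions, and no outside consistency theorem.

## 1. Introduction

A crawler learns about a web page by downloading it, and uses what it has learned to decide when to download it again. A poor estimate can therefore suppress the observations that would correct it. The main theorem of Kolobov et al. (2019), henceforth KPLH, says that this feedback does no lasting harm under the harmonic penalty: alternating estimation with optimization leads to the optimal policy.

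That theorem is Proposition 9 of KPLH's workshop paper, whose numbering we use when citing them. It rests on their Propositions 1–8. These evaluate the policy cost separately for two kinds of sources, using incomplete gamma functions and several remainder series. They then solve two Lagrange systems and analyze active constraints through a KKT lemma. The final step cites the consistency of a maximum-likelihood estimator.

We prove the same conclusions for the same algorithms, as follows:

- One tail sum gives the policy cost for both kinds of sources, with no remainder to estimate.

- One monotone curve of policies contains the optimum for every bandwidth. It yields uniqueness, continuity in the change rates, and the correctness of all three optimization algorithms.

- A comparison of likelihoods at three points, followed by Cauchy–Schwarz, gives consistency under adaptive crawling.

The savings come from the first two items. The third proves directly what KPLH cite, and fills a gap described in Section 6.

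## 2. Problem formalization

**Sources.** Each source $w$ in a finite set $W=W^-\sqcup W^o$ has a known importance $\mu_w>0$. The sources change according to independent Poisson processes with constant rates $\Delta_w>0$. A source in $W^o$ announces every change. For a source in $W^-$, a crawl reveals only whether anything has changed since the preceding crawl. All copies are fresh at time $0$. We write $M=\sum_w\mu_w$.

**Policies.** A policy in KPLH's class $\Pi^\ominus$ crawls $w\in W^-$ at the times of an independent Poisson process of rate $\rho_w$. It answers each announcement from $w\in W^o$ with a crawl, independently with probability $p_w$. We describe both cases by a crawl rate:
$$r_w=\rho_w\in[0,\infty)\quad(w\in W^-),\qquad r_w=p_w\Delta_w\in[0,\Delta_w]\quad(w\in W^o).$$

**Bandwidth.** Given $R>0$, a policy is feasible if $\sum_w r_w=\bar R$. Here $\bar R=R$ unless $W^-$ is empty, in which case $\bar R=\min\{R,\sum_w\Delta_w\}$. KPLH's Algorithm 3 makes the same truncation.

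**Objective.** Let $X_w(t)$ count the uncrawled changes of $w$ at time $t$. Let $H(k)=\sum_{i=1}^k1/i$, with $H(0)=0$. An optimal policy is a feasible member of $\Pi^\ominus$ minimizing
$$J=\lim_{T\to\infty}\mathbb E\left[\frac1T\int_0^T\sum_w\mu_wH(X_w(t))\,dt\right].$$

## 3. Evaluating the harmonic staleness penalty

The $k$-th missed change adds $1/k$ to the penalty. It is therefore enough to know the probability of missing at least $k$ changes.

**Proposition 1.** *Every policy in $\Pi^\ominus$ has cost $J=\sum_w f_w(r_w)$, where*
$$f_w(r)=\begin{cases}\mu_w\ln(1+\Delta_w/r),&w\in W^-,\\ \mu_w\ln(\Delta_w/r),&w\in W^o,\end{cases}$$
*and $f_w(0)=\infty$. In particular, $J$ is finite exactly when every source has a positive crawl rate.*

*Proof.* Complete proofs of all propositions are in the Supplement. Here, the tail sum increases termwise to the power series of a logarithm. ∎

## 4. Optimization with known change rates

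Put a price $\lambda>0$ on bandwidth. Let $r_w(\lambda)>0$ be determined by
$$r_w+\frac{r_w^2}{\Delta_w}=\frac{\mu_w}{\lambda}\quad(w\in W^-),\qquad r_w=\min\Big\{\Delta_w,\frac{\mu_w}{\lambda}\Big\}\quad(w\in W^o).\tag{1}$$
Each $r_w(\lambda)$ is continuous in $(\lambda,\Delta_w)$, nonincreasing in $\lambda$, and at most $\mu_w/\lambda$.

**Proposition 2.** *Some $\lambda^*$ makes $\vec r(\lambda^*)$ feasible. For any such price, $\lambda^*\le M/\bar R$, and $\vec r^{\,*}=\vec r(\lambda^*)$ is the unique optimum. Moreover,*
$$\|\vec r(\lambda)-\vec r^{\,*}\|_1=\Big|\sum_w r_w(\lambda)-\bar R\Big|\qquad\text{for all }\lambda>0,\tag{2}$$
*and $\vec r^{\,*}$ is continuous in $\vec\Delta$.*

*Proof.* Deferred to the Supplement. Equation 1 minimizes cost plus payment for each source separately, and all rates move in the same direction when the price changes. ∎

KPLH's algorithms are three ways of locating the feasible point on this curve.

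### 4.1. Incomplete change observations

Suppose $W=W^-$ and $m=|W|$. LambdaCrawl-IncomlObs (their Algorithm 1) solves $\sum_wr_w(\lambda)=R$ to precision $\epsilon'$ by bisection between
$$\lambda_{\rm lo}=\frac{m^2\mu_{\min}\Delta_{\min}}{R^2+mR\Delta_{\max}}\quad\text{and}\quad\lambda_{\rm hi}=\frac{m^2\mu_{\max}\Delta_{\max}}{R^2+mR\Delta_{\min}},$$
and returns $\vec r(\lambda)$.

**Proposition 3.** *This algorithm takes $O(\log((\lambda_{\rm hi}-\lambda_{\rm lo})/\epsilon'))$ steps of cost $O(m)$. Its output tends to $\vec r^{\,*}$ as $\epsilon'\to0$.*

*Proof.* Deferred to the Supplement. Comparing the optimal rates with their average shows that the interval contains $\lambda^*$. ∎

### 4.2. Complete change observations

Suppose $W=W^o$ and $R\le\sum_w\Delta_w$. In our notation, LambdaCrawl-ComplObs (their Algorithm 2) starts with $A=W$ and $B=R$, and repeats the following while $A\ne\emptyset$:

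1. Set $\lambda=\sum_{w\in A}\mu_w/B$ and $D=\{w\in A:\Delta_w\le\mu_w/\lambda\}$.
2. If $D=\emptyset$, assign $r_w=\mu_w/\lambda$ on $A$ and stop.
3. Otherwise assign $r_w=\Delta_w$ on $D$, subtract these rates from $B$, and remove $D$ from $A$.

**Proposition 4.** *This algorithm returns $\vec r^{\,*}$ in time $O(|W|^2)$.*

*Proof.* Deferred to the Supplement. The price never rises, so the output satisfies Equation 1 at the last price used. ∎

### 4.3. Mixed observability

Let $V(b)$ be the least cost when $W^o$ receives bandwidth $b$ and $W^-$ receives $R-b$. LambdaCrawl (their Algorithm 3) evaluates $V$ with the two preceding algorithms. It runs golden-section search (Kiefer, 1953) on $[0,\min\{R,\sum_{W^o}\Delta_w\}]$ until the bracket has length at most $\epsilon$, and returns the policy at a probe in that bracket. If either group is empty, one subroutine suffices.

**Proposition 5.** *LambdaCrawl makes $O(\log(R/\epsilon))$ subroutine calls. Its output is within $2\epsilon+o(1)$ of $\vec r^{\,*}$ in $\ell_1$ as $\epsilon'\to0$.*

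*Proof.* Deferred to the Supplement. The function $V$ is strictly convex, and Equation 2 converts an error in the split into an error in the policy. ∎

## 5. Reinforcement learning of the schedule

LambdaLearnAndCrawl (their Algorithm 4) starts from arbitrary positive guesses and runs for $N$ epochs of length $\tau>0$. In each epoch it executes LambdaCrawl's policy for the current estimates. It then re-estimates the rates from a suffix of the history, of length $S(n)$ after epoch $n$.

For $w\in W^o$, seeing $U$ changes in time $t$ gives the estimate $(U+\frac12)/(t+\frac12)$.

For $w\in W^-$, let $a_j$ be the lengths of the inter-crawl intervals in the suffix. Let $z_j\in\{0,1\}$ indicate a change in interval $j$. The estimate is the root $u>0$ of
$$\frac{1/2}{e^{u/2}-1}+\sum_{z_j=1}\frac{a_j}{e^{a_ju}-1}-\frac12-\sum_{z_j=0}a_j=0.\tag{3}$$
The left side is the logarithmic derivative of the smoothed likelihood
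$$L(u)=h(u)\prod_{z_j=1}(1-e^{-a_ju})\prod_{z_j=0}e^{-a_ju},\qquad h(u)=e^{-u/2}(1-e^{-u/2}).$$
This derivative decreases strictly from $+\infty$ to a negative limit. So the root is unique, and $L$ increases up to it and decreases afterwards.

Assume that the estimate $\hat\Delta_N$ after epoch $N$ uses the whole history. The earlier suffix lengths are arbitrary and may depend on $N$. As in KPLH's convergence proof, we treat LambdaCrawl as exact, and we return to finite precision below.

Fix $w\in W^-$. Let $G$ count its intervals in the whole history with $z_j=1$ and $a_j\le\tau$. The next two propositions say that $G$ is usually large, and that a large $G$ rarely accompanies a wrong estimate.

**Proposition 6.** *There is $c\in(0,1)$, depending only on $\vec\mu,R,\tau,\Delta_w$, such that for every $\theta\in(0,1)$,*
$$\mathbb E[\theta^G]\le\prod_{n=2}^N\Big(1-\frac{(1-\theta)c}{n}\Big).$$

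*Proof.* Deferred to the Supplement. Smoothing keeps the crawl rate in epoch $n$ above a constant times $n^{-1/2}$. ∎

**Proposition 7.** *For $x>0$ with $x\ne\Delta_w$, let $E_x$ be the event that $x$ lies in the closed interval between $\Delta_w$ and $\hat\Delta_{N,w}$. There are $\theta\in(0,1)$ and $K<\infty$, depending only on $x,\Delta_w,\tau$, such that*
$$\mathbb E[\mathbf 1_{E_x}\theta^{-G}]\le K.$$

*Proof.* Deferred to the Supplement. Up to a constant, each record in $E_x$ is at least $\theta^{-G}$ times more likely under the rate $(x+\Delta_w)/2$ than under the true rate. ∎

**Proposition 8 (Main theorem).** *As $N\to\infty$, the policy that LambdaLearnAndCrawl computes from $\hat\Delta_N$ converges in probability to the unique optimal policy $(\vec\rho^{\,*},\vec p^{\,*})$ for the true change rates.*

*Proof.* For $w\in W^-$, Cauchy–Schwarz and Propositions 6 and 7 give
$$\mathbb P(E_x)^2\le\mathbb E[\mathbf 1_{E_x}\theta^{-G}]\;\mathbb E[\theta^G]\le K\prod_{n=2}^N\Big(1-\frac{(1-\theta)c}{n}\Big)\longrightarrow0,$$
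because the harmonic series diverges. Taking $x=\Delta_w\pm\delta$ for $0<\delta<\Delta_w$ shows that $\hat\Delta_{N,w}\to\Delta_w$ in probability.

For $w\in W^o$, the count $U$ is Poisson with mean $N\tau\Delta_w$, so Chebyshev's inequality gives the same conclusion.

By Proposition 2, the optimal parameters $\rho_w^*=r_w^*$ and $p_w^*=r_w^*/\Delta_w$ are continuous functions of $\vec\Delta$. Hence their values at $\hat\Delta_N$ converge in probability as well. ∎

If every epoch uses the whole history, the policy in Proposition 8 is the one executed in epoch $N+1$.

*Finite precision.* The proof of Proposition 6 needs only that the rates on $W^-$ satisfy Equation 1 at a bounded price. This also holds with fixed tolerances. Golden-section search then takes boundedly many steps, so its probes leave $W^-$ at least a fixed fraction $\beta>0$ of $R$. The returned price is thus at most $M/(\beta R)+\epsilon'$. The estimates still converge, and the only policy error that persists is the numerical error of the last call, which Proposition 5 controls.

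## 6. Related work

**The original proof.** The model, algorithms and main theorem are KPLH's, and we know of no proof of that theorem by other authors. Our Proposition 1 covers their Propositions 1, 2 and 5. Our Propositions 2–5 replace their Propositions 3, 4 and 6–8.

Their last step invokes the consistency of the estimator of Cho & Garcia-Molina (2003), after asserting that smoothing keeps the estimates above a positive constant. Smoothing alone gives no constant that is uniform in time. After change-free observations of total length $t$, Equation 3 returns $2\ln(1+1/(2t+1))$, which tends to zero. Proposition 6 shows that this decaying bound is enough.

**Staleness distributions.** KPLH already observe that the backlog is geometric under complete observations. Geometric tails also occur in work on version age of information (e.g., Delfani & Pappas, 2025). Our shortcut is to use the exact finite-time tails, which are monotone in time and have the same form for both kinds of sources.

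**Resource allocation.** Certifying optimality by minimizing each priced term is Everett's (1963) argument. LambdaCrawl-ComplObs is a variable-pegging method in the tradition of Luss & Gupta (1975) and Bitran & Hax (1981), and monotonicity in the multiplier is a standard tool there. See Patriksson & Strömberg (2015) for a survey. We claim no novelty for these techniques.

**Learning change rates.** Upadhyay et al. (2020) analyze explore-then-commit with a moment-matching estimator and known bounds on the rates. Avrachenkov et al. (2020) prove convergence of online estimators under a fixed Poisson crawl rate. Kolobov, Bubeck & Zimmert (2020) obtain regret bounds using exploratory probes and a minimum crawl rate. These results concern other algorithms and do not give Proposition 8.

Proposition 7 combines two classical ideas: changing measure for sequentially collected data (Wald, 1947), and using log-concavity to bound the tails of a maximum-likelihood estimator (see Pinelis, 2016, for independent samples).

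## 7. Conclusion

The guarantees for harmonic crawl scheduling follow from a tail sum, a monotone price curve and a likelihood comparison. The proof also explains why no forced exploration is needed. An estimate can shrink like $1/n$, but the crawl rate then shrinks only like $1/\sqrt n$. Two crawls still enclose a change in epoch $n$ with probability at least of order $1/n$, and these probabilities have an infinite sum.

# SUPPLEMENT

## 8. Proofs

**PROOF OF PROPOSITION 1.** Fix $w$. If $w\in W^-$, call its changes and crawls *events*, and call the changes *misses*. If $w\in W^o$, the events are its changes, and the misses are those not answered by a crawl. In both cases the events form a Poisson process $Y(t)$ of positive rate. Each is independently a miss with probability $q$, where $q=\Delta_w/(\Delta_w+\rho_w)$ or $q=1-p_w$, respectively. Every other event resets $X_w$ to zero.

Thus $X_w(t)\ge k$ exactly when there have been at least $k$ events and the last $k$ were misses. By monotone convergence, as $t\to\infty$,
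$$\mathbb E\,H(X_w(t))=\sum_{k\ge1}\frac{\mathbb P(X_w(t)\ge k)}{k}=\sum_{k\ge1}\frac{q^k}{k}\,\mathbb P(Y(t)\ge k)\ \uparrow\ -\ln(1-q).$$
This includes $q=1$, where the limit is infinite. The time averages have the same limit. Multiply by $\mu_w$ and sum over $w$. ∎

**PROOF OF PROPOSITION 2.** The continuous function $\sum_wr_w(\lambda)$ is at most $M/\lambda$. As $\lambda\downarrow0$, it tends to infinity if $W^-\neq\emptyset$, and otherwise eventually equals $\sum_w\Delta_w$. So it takes the value $\bar R$, and does so only at prices $\lambda^*\le M/\bar R$.

The derivative $f_w'(r)$ is $-\mu_w/(r+r^2/\Delta_w)$ or $-\mu_w/r$, and is strictly increasing. Hence Equation 1 gives the unique minimizer of $f_w(r)+\lambda r$ over the allowed range of $r_w$. Summing over $w$, the vector $\vec r(\lambda^*)$ uniquely minimizes $J+\lambda^*\sum_wr_w$. The added term is constant on feasible policies, so $\vec r(\lambda^*)$ is the unique optimum.

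The differences $r_w(\lambda)-r_w(\lambda^*)$ are all nonnegative or all nonpositive. This proves Equation 2.

Finally, let $\vec\Delta'\to\vec\Delta$ while holding the price $\lambda^*$ fixed. Then $\vec r(\lambda^*;\vec\Delta')\to\vec r^{\,*}(\vec\Delta)$. Equation 2 for the rates $\vec\Delta'$ gives
$$\|\vec r(\lambda^*;\vec\Delta')-\vec r^{\,*}(\vec\Delta')\|_1=\Big|\sum_wr_w(\lambda^*;\vec\Delta')-\bar R(\vec\Delta')\Big|\to0.$$
Therefore $\vec r^{\,*}(\vec\Delta')\to\vec r^{\,*}(\vec\Delta)$. ∎

**PROOF OF PROPOSITION 3.** Every source satisfies $\lambda^*=\mu_w\Delta_w/(r_w^*(r_w^*+\Delta_w))$. Choosing one with $r_w^*\le R/m$ gives $\lambda^*\ge\lambda_{\rm lo}$. Choosing one with $r_w^*\ge R/m$ gives $\lambda^*\le\lambda_{\rm hi}$. Each bisection step evaluates $m$ rates and halves a bracket containing $\lambda^*$. The output converges because $\vec r(\lambda)$ is continuous. ∎

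**PROOF OF PROPOSITION 4.** After $D$ is removed, the remaining bandwidth is
$$B'=B-\sum_{w\in D}\Delta_w\ \ge\ \frac1\lambda\sum_{w\in A\setminus D}\mu_w.$$
If any source remains, then $B'>0$ and the next price is at most $\lambda$. A removed source therefore satisfies $\Delta_w\le\mu_w/\lambda$ at all later prices. So the output is $\vec r(\lambda)$ for the last price used.

The output is also feasible. This is immediate if the algorithm stops at step 2. If it removes every source, then $0\le B'=R-\sum_w\Delta_w\le0$. Proposition 2 now gives optimality. There are at most $|W|$ rounds, each costing $O(|W|)$. ∎

**PROOF OF PROPOSITION 5.** Assume both groups are nonempty, since otherwise Proposition 3 or 4 applies. A convex combination of the optimal rate vectors for two splits is feasible for the corresponding combination of splits. Since $J$ is strictly convex, so is $V$ wherever it is finite, which includes the interior of the search interval. Its minimizer is $b^*=\sum_{W^o}r_w^*$.

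With exact evaluations, golden-section search thus finds $b$ with $|b-b^*|\le\epsilon$ in $O(\log(R/\epsilon))$ steps. Apply Equation 2 with $\lambda=\lambda^*$ to $W^o$ with bandwidth $b$, and to $W^-$ with bandwidth $R-b$. The optimal policy for the split $b$ is then at distance exactly $2|b-b^*|$ from $\vec r^{\,*}$.

For fixed $\epsilon$, the search has finitely many possible probes, all interior. At each, the computed policy and cost tend to the exact ones as $\epsilon'\to0$. So for small $\epsilon'$, all comparisons between unequal values are correct. When two values are equal, $b^*$ lies between the probes, and either decision retains it. ∎

**PROOF OF PROPOSITION 6.** Let $d$ and $\rho$ be the estimate and crawl rate of $w$ during epoch $n\ge2$. Whichever suffix produced $d$, Equation 3 implies $1/(e^{d/2}-1)\le1+2n\tau$. Using $\ln(1+s)\ge s/(1+s)$, we get
$$d\ge2\ln\Big(1+\frac1{1+2n\tau}\Big)\ge\frac1{1+n\tau}.$$
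The price is at most $M/R$ by Proposition 2, so Equation 1 yields
$$\frac{\mu_wR}{M}\le\rho+\frac{\rho^2}{d}\le\rho\sqrt n+(1+\tau)(\rho\sqrt n)^2.$$
Hence $\rho\ge c_1/\sqrt n$ for a constant $c_1>0$.

Call an epoch *good* if $w$ is crawled in its first third, changes in its middle third, and is crawled in its last third. Given everything before it, epoch $n$ is good with probability
$$(1-e^{-\rho\tau/3})^2(1-e^{-\Delta_w\tau/3})\ \ge\ \frac{(1-e^{-c_1\tau/3})^2(1-e^{-\Delta_w\tau/3})}{n}=:\frac cn,$$
where we used the concavity of $1-e^{-s}$.

Each good epoch contains an interval counted by $G$. Writing $I_n$ for the indicator that epoch $n$ is good, we have $\theta^G\le\prod_{n=2}^N\theta^{I_n}$. Given the earlier epochs, the $n$-th factor has expectation at most $1-(1-\theta)c/n$. Conditioning successively proves the bound. ∎

**PROOF OF PROPOSITION 7.** Write $\Delta=\Delta_w$ and $y=(x+\Delta)/2$. By strict concavity of $u\mapsto\ln(1-e^{-au})$,
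$$\frac{(1-e^{-ax})(1-e^{-a\Delta})}{(1-e^{-ay})^2}<1\qquad(a>0).$$
This ratio is continuous in $a$ and tends to $x\Delta/y^2<1$ as $a\downarrow0$. It is therefore at most some $\theta\in(0,1)$ on $(0,\tau]$. For a factor $e^{-au}$, the corresponding ratio equals $1$. Multiplying over all factors of $L$, including those of $h$, gives
$$L(x)L(\Delta)\le\theta^GL(y)^2.$$
On $E_x$, the point $x$ lies between $y$ and the maximizer of $L$, so $L(x)\ge L(y)$. Consequently,
$$\theta^{-G}L(\Delta)\le L(y)\qquad\text{on }E_x.\tag{4}$$

Now condition on the crawler's random seed and on the change processes of all other sources. These are independent of the changes of $w$. Each crawl time of $w$ is then a fixed function of the bits previously observed at $w$.

A possible complete record $z=(z_1,\dots,z_k)$ of the $N$ epochs therefore determines its own inter-crawl intervals. It also determines $G(z)$, the likelihood $L_z$, and whether $E_x$ holds. By induction on the crawls, the record equals $z$ exactly when these $k$ fixed, disjoint intervals contain changes as $z$ prescribes. If $w$ changes at rate $u$, this event has probability $P_u(z)=L_z(u)/h(u)$.

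Distinct records are disjoint events, so Equation 4 gives
$$\sum_{z\in E_x}\theta^{-G(z)}P_\Delta(z)\ \le\ \frac{h(y)}{h(\Delta)}\sum_zP_y(z)\ \le\ \frac{h(y)}{h(\Delta)}=:K.$$
The left side is the conditional expectation of $\mathbf 1_{E_x}\theta^{-G}$. Averaging over the conditioning completes the proof. ∎
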